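# Online Learning with a Hint and a Linear Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization over a strongly convex set in $\mathbb R^d$, with fixed bounds on its curvature and its inner and outer radii. Each loss is preceded by a hint that has correlation $\alpha$ with it, and the player reaches the set through a linear optimization oracle. Dekel, Flajolet, Haghtalab and Jaillet gave an algorithm of this kind whose regret bound is exponential in $d$. We show that, for small $\alpha$, this dependence is unavoidable for deterministic players that make one query per round and play the answer. Randomization lowers the regret to $O((\sqrt{d\log T}+\log T)/\alpha)$.

Our main result is a matching lower bound for all randomized players that make a constant number $k$ of queries in each round and play in the convex hull of the answers. It holds when $\alpha$ is below a constant depending on $k$ and $T\ge d^2/\alpha^4$. If the dimension is unrestricted, these players have regret $\Omega(\sqrt T)$, although $O(\log T/\alpha)$ is achievable with full access to the set.

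## 1 Introduction

In online linear optimization, a player repeatedly picks an action from a convex set $\mathcal K\subseteq\mathbb R^d$ and pays a linear loss. The worst-case regret after $T$ rounds is of order $\sqrt T$. Dekel et al. [4] showed that it becomes logarithmic when $\mathcal K$ is strongly convex and each loss vector $c_t$ is preceded by a *hint*, a unit vector $v_t$ with $\langle v_t,c_t\rangle\ge\alpha\|c_t\|$.

They gave two algorithms. The first works with the shape of $\mathcal K$ and has regret $O(d\log T/\alpha)$. The second, Set-of-Hints, runs one copy of Follow-The-Leader for each hint, so it only has to minimize one linear function over $\mathcal K$ per round. Its regret bound is proportional to the number of distinct hints. For arbitrary hints this becomes a factor $(1+4/\alpha)^d$ [4, Theorems 4.2 and C.1]. Bhaskara et al. [2] later removed the dimension from the first bound. We ask how far the second can be improved.

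Call a player *leader-type* if it makes one query per round to a linear optimization oracle and plays the answer. Call it a *$k$-call player* if it makes at most $k$ queries in each round and plays in the convex hull of the origin and the answers so far. In this introduction, the curvature and radii of $\mathcal K$ are treated as constants.

In Section 3, we give a randomized leader-type player with expected regret
$$O\Big(\frac{\sqrt{d\log T}+\log T}{\alpha}\Big).\tag{1}$$
This improves on both bounds of [4] for strongly convex sets and arbitrary hints.

In Section 4, we prove two lower bounds.

- **Deterministic leader-type players.** For $\alpha\le1/2000$, their regret is at least $\alpha\min\{T,\lfloor(600\alpha)^{-(d-1)}\rfloor\}$ on a symmetric set that is very close to the Euclidean ball. The exponential factor of [4] is therefore inherent in every deterministic algorithm of this type.
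- **Randomized $k$-call players.** For constant $k$, small enough $\alpha$ and $T\ge d^2/\alpha^4$, the rate (1) is optimal in $d$, $T$ and $\alpha$ simultaneously. If the adversary may choose $d$, the regret is $\Omega(\sqrt T)$, as it is without hints. The hard set is symmetric when $k=1$. For larger $k$ it need not be.

Both lower bounds depend on the access model. The query budget applies to each round separately, and the player may not use a point outside the hull even if it knows that point to be feasible.

### 1.1 Comparison with Other Work on Hints and Oracles

The dimension-free algorithm of [2] evaluates the norm defined by $\mathcal K$ and solves nonlinear problems over $\mathcal K$. Follow-The-Leader has logarithmic regret on strongly convex sets when the cumulative loss vector grows linearly [7]; see also [11]. Changing hints do not guarantee this growth. Without hints, Mhammedi [10] obtains $\tilde O(\sqrt T)$ regret on strongly convex sets with two oracle calls per round.

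The convex hull model is the usual one in projection-free online learning [6]. It is forced on a player that must stay feasible on every convex set consistent with the answers [14, Lemma 1]. Sinha [14] and Weibel et al. [16] recently proved $\Omega(T^{3/4})$ lower bounds for general convex sets without hints. Grimmer and Liu [5] and Pokutta [13] proved offline lower bounds for strongly convex sets. In these constructions the dimension exceeds the total number of queries. Our set has to keep information hidden for a number of queries that may be exponential in the dimension. We know of no earlier oracle lower bound for learning with these hints.

We borrow several tools:

- perturbed leaders from Kalai and Vempala [8];
- paying for regret with gains from occasional use of the hints, from Bhaskara et al. [3];
- resisting oracles from Nemirovski and Yudin [12];
- chains of thresholded random directions from Woodworth and Srebro [17];
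- the Bayesian argument for logarithmic lower bounds from [1, 7].

## 2 Preliminaries

Throughout, $d,T\ge2$, the norm is Euclidean, $B(x,r)$ is a closed ball, and $B_r=B(0,r)$. In round $t$ the player sees a unit vector $v_t$, plays $x_t\in\mathcal K$, and then sees $c_t$, where $\|c_t\|\le1$ and $\langle v_t,c_t\rangle\ge\alpha\|c_t\|$. The adversary does not see the player's coins for the current round. With $h(p)=-\min_{x\in\mathcal K}\langle p,x\rangle$, the regret is
$$R_T=\sum_{t=1}^T\langle c_t,x_t\rangle+h\Big(\sum_{t=1}^Tc_t\Big).$$

**Definition 2.1.** A compact convex set $\mathcal K$ is *$\kappa$-round* if $B_{1/\kappa}\subseteq\mathcal K\subseteq B_1$ and, for every unit vector $p$ and every minimizer $x$ of $\langle p,\cdot\rangle$ over $\mathcal K$,
$$\langle p,y-x\rangle\ge\|y-x\|^2/(2\kappa)\qquad\text{for all }y\in\mathcal K.\tag{2}$$

For such a set, $h$ is sublinear and $\|p\|/\kappa\le h(p)\le\|p\|$. On a query $p\ne0$, the oracle returns the unique minimizer $x(p)$. We set $x(0)=0$. Leader-type players use nonzero queries; Set-of-Hints qualifies if it makes any fixed nonzero query when its sum vanishes. All players know $d,T,\alpha,\kappa$ and remember all answers.

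We write $N(x)=\inf\{r>0:x\in r\mathcal K\}$ for the gauge of $\mathcal K$. The following facts are standard (see [7, 11]).

**Lemma 2.2.**

(a) *If $\mathcal K$ is $\kappa$-round and $p\neq0$, then $\langle c,x(p)\rangle\le h(p)-h(p+c)+2\kappa\|c\|^2/\|p\|$ for all $c$.*

(b) *If $\mathcal K$ is $\kappa$-round, then $N^2/2$ is $(1+2\kappa)^{-1}$-strongly convex.*

(c) *Let $\mathcal K=\{F\le1\}$, where $F$ is $\mu$-strongly convex, $F(0)<1$, and the subgradients of $F$ on $\mathcal K$ have norm at most $G$. Then (2) holds with $\kappa=G/\mu$.*

*Proof.* Adding two instances of (2) shows that $x(\cdot)$ is $\kappa$-Lipschitz on the unit sphere. Hence $\|x(p)-x(q)\|\le2\kappa\|p-q\|/\|p\|$ for $p,q\ne0$.

Part (a) is immediate if $p+c=0$. Otherwise it follows from
$$\langle c,x(p)\rangle-h(p)+h(p+c)=\langle p+c,x(p)-x(p+c)\rangle\le\langle c,x(p)-x(p+c)\rangle .$$

For (b), the gradient $-h(p)x(p)$ of $h^2/2$ is $(1+2\kappa)$-Lipschitz, and the conjugate of $h^2/2$ is $N(-\,\cdot)^2/2$.

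For (c), the minimizer satisfies $F(x)=1$ and $-\nu p\in\partial F(x)$ for some $\nu\in(0,G]$. So $0\ge F(y)-F(x)\ge-\nu\langle p,y-x\rangle+\frac\mu2\|y-x\|^2$. ∎

Among symmetric sets, roundness is equivalent to the assumption of [4]. Suppose $\mathcal K$ has modulus of convexity at least $C\epsilon^2$ and $B_r\subseteq\mathcal K\subseteq B_1$. Then $\frac{x+y}2-Cr\|x-y\|^2p\in\mathcal K$, so $\mathcal K$ is $\max\{1/r,1/(4Cr)\}$-round. Part (b) gives the converse.

The argument of [2] gives an unrestricted player regret $O(\kappa^2\log T/\alpha)$ on every $\kappa$-round set, symmetric or not. The player runs projected gradient descent on the strongly convex losses $\langle c_t,y\rangle+\alpha\|c_t\|(N(y)^2-1)/(2\kappa)$. It turns each iterate $y_t$ into the action $y_t-(1-N(y_t)^2)v_t/(2\kappa)$.

## 3 Improved Regret Bounds for a Randomized Leader

Set-of-Hints learns only from past rounds that had the current hint, and in high dimension there may be none. We replace its partition of the rounds by random overlapping weights.

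The rule $\mathrm{Soft}(\lambda,\sigma)$ draws a noisy hint $w_t\sim\mathcal N(\lambda v_t,I_d)$ and an independent point $g_t$, uniform in the unit disc of the first two coordinates. It plays $x_t=x(p_t)$, where
$$p_t=\sigma g_t+\sum_{s<t}\exp\big(\lambda\langle w_t,v_s\rangle-\lambda^2/2\big)\,c_s .$$
This rule nearly matches the best fixed action. It also gains at a linear rate when the losses cancel each other.

**Lemma 3.1.** *Let $\mathcal K$ be $\kappa$-round, $1\le\lambda\le\sqrt d$, and $\gamma=\alpha\lambda/(10\sqrt d)$. On any fixed sequence of rounds with $S=\sum_tc_t$ and $\tau=\sum_t\|c_t\|$, the rule $\mathrm{Soft}(\lambda,\sigma)$ satisfies*
$$\sum_t\langle c_t,\mathbb Ex_t\rangle\le-\max\Big\{h(S),\frac{\gamma\tau}\kappa\Big\}+\sigma+\frac{4\kappa e^{\lambda^2}\tau}\sigma .$$

*Proof.* Let $H(p)=\mathbb E\,h(p+\sigma g)$. Then $H\ge h$ and $H(0)\le\sigma$. Among planar discs of radius $\sigma$, the centered one maximizes the integral of $1/\|\cdot\|$, so $\mathbb E\|p+\sigma g\|^{-1}\le2/\sigma$. Lemma 2.2(a) gives
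$$\langle c,\mathbb E\,x(p+\sigma g)\rangle\le H(p)-H(p+c)+4\kappa\|c\|^2/\sigma.\tag{3}$$

Let $w\sim\mathcal N(0,I_d)$ and $\phi_t(w)=\exp(\lambda\langle w,v_t\rangle-\lambda^2/2)$. This is the density of $w_t$ with respect to the law of $w$, and $\mathbb E\phi_t(w)^2=e^{\lambda^2}$. For fixed $w$, sum (3) along the losses $\phi_t(w)c_t$. Then average over $w$. Writing $S(w)=\sum_t\phi_t(w)c_t$, we get
$$\sum_t\langle c_t,\mathbb Ex_t\rangle\le-\mathbb E\,h(S(w))+\sigma+4\kappa e^{\lambda^2}\tau/\sigma .$$

Jensen's inequality gives $\mathbb E\,h(S(w))\ge h(S)$. For the other bound, let $Y\sim\mathcal N(\lambda e_1,I_d)$ and $\theta=\mathbb E[Y_1/\|Y\|]$. By rotational symmetry,
$$\kappa\,\mathbb E\,h(S(w))\ge\mathbb E\langle S(w),w/\|w\|\rangle=\theta\sum_t\langle c_t,v_t\rangle .$$
Averaging over the sign of $Y_1$ gives $\theta=\mathbb E[\tanh(\lambda|Y_1|)\,|Y_1|/\|Y\|]$. With probability at least $1/4$, we have $Y_1\ge\lambda$ and $\sum_{i>1}Y_i^2\le2d$. Therefore $\theta\ge\frac14\tanh(1)\,\lambda/\sqrt{3d}\ge\lambda/(10\sqrt d)$. Finally, $\sum_t\langle c_t,v_t\rangle\ge\alpha\tau$. ∎

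The error term in Lemma 3.1 is at least of order $\sqrt\tau$, so we use the rule with decreasing probability and otherwise follow the leader. The leader is safe while $\|S\|$ is large. If $\|S\|$ becomes small, the rare uses of the soft rule have already paid for all regret so far, and we restart. A longer phase can afford a larger $\lambda$, which produces the term $\sqrt{d\log T}$.

For $j\ge0$, set
$$\lambda_j^2=\min\{d,1+j/2\},\qquad\gamma_j=\frac{\alpha\lambda_j}{10\sqrt d},\qquad D_j=\frac{10^6\kappa^3\,16^j}{\gamma_0^2},$$
$$\sigma_j=2\sqrt{\kappa e^{\lambda_j^2}D_j},\qquad\pi_j=\frac7{8^{j+1}}.$$

**Algorithm 1.** Play in phases. Let $S$ and $\tau$ be the sums of $c_s$ and $\|c_s\|$ over the current phase. The *level* is the least $j$ with $\tau<D_j$. In each round:

1. Draw an index $i$ with probability $\pi_i$.
2. If $\tau<D_i$, apply $\mathrm{Soft}(\lambda_i,\sigma_i)$ to all rounds of the current phase. Otherwise play $x(S)$.
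3. Receive $c_t$ and update $S$, $\tau$ and the level $j$. If $j\ge1$ and $\|S\|<\gamma_j\tau/(2\kappa)$, end the phase.

The phases and the conditional mean $\bar x_t$ of the action depend only on the hints and losses. Define the regret of a phase as $\sum_t\langle c_t,\bar x_t\rangle+h(S)$, with the sum over that phase.

**Lemma 3.2.** *A phase with final level $m$ has regret at most*
$$25000\,\kappa^2/\gamma_0+64\kappa^2\sum_{j=1}^m1/\gamma_j .$$
*If the phase is ended by Step 3, its regret is at most $0$.*

*Proof.* The regret of the phase is $\sum_i\pi_ir_i$, where $r_i$ is the regret obtained by always drawing $i$. Index $i$ uses the soft rule on an initial segment of total weight $\sum\|c_t\|\le2D_i$, and follows the leader afterwards. By Lemma 3.1, the segment contributes at most $3\sigma_i$.

The rounds that begin at level $j\ge1$ have total weight at most $16D_{j-1}$, and each begins with $\|S\|\ge\gamma_jD_{j-1}/(2\kappa)$. Summing Lemma 2.2(a) over the rounds after the segment gives
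$$r_i\le3\sigma_i+64\kappa^2\sum_{j=1}^m1/\gamma_j .$$
The first claim follows from
$$\sum_i3\pi_i\sigma_i\le6\sqrt{e\kappa D_0}\cdot\tfrac78\sum_{i\ge0}(e^{1/4}/2)^i\le25\sqrt{\kappa D_0}=25000\,\kappa^2/\gamma_0 .$$

Now suppose Step 3 ends the phase. Index $m$ has used the soft rule throughout, and $h(S)\le\|S\|<\gamma_m\tau/(2\kappa)$. Lemma 3.1 then gives $r_m\le3\sigma_m-\gamma_0D_{m-1}/(2\kappa)$. So the regret of the phase is at most
$$\big(25000+64m-\tfrac7{256}\cdot10^6\cdot2^m\big)\kappa^2/\gamma_0<0.\qquad∎$$

**Theorem 3.3.** *On every $\kappa$-round set, Algorithm 1 is a leader-type player with*
$$\mathbb E R_T=O\big(\kappa^2(\sqrt{d\log T}+\log T)/\alpha\big).$$

*Proof.* Since $h$ is subadditive, $\mathbb ER_T$ is at most the expected sum of the phase regrets. Only the last phase can contribute a positive amount. Its level is $m\le1+\log_{16}T$, and $1/\gamma_j\le(10/\alpha)(1+\sqrt{2d/j})$ for $j\ge1$. Apply Lemma 3.2. ∎

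The queries of Algorithm 1 do not depend on the answers. One stream of queries therefore gives this guarantee on each $\kappa$-round set, in the spirit of U-calibration [9].

## 4 Lower Bounds

### 4.1 Deterministic Leader-Type Players

To gain from a hint $v$, the player must play within an angle of about $\alpha$ of $-v$. A slight flattening of the ball near $-v$ deflects the oracle's answer by more than this. The sphere has room for exponentially many independent flattenings.

**Theorem 4.1.** *Let $\alpha\le1/2000$ and let $m\le(600\alpha)^{-(d-1)}$ be a positive integer. There is a set $\mathcal V$ of $m$ hints such that every deterministic leader-type player, even one that knows $\mathcal V$, has*
$$R_T\ge\alpha\min\{T,m\}$$
*on some sequence with hints in $\mathcal V$ and some symmetric $2$-round set with $B_{1-10^4\alpha^2}\subseteq\mathcal K\subseteq B_1$.*

*Proof.* Let $\Delta=100\alpha\le1/20$ and $\eta=\Delta^2$. Two antipodal caps of chordal radius $6\Delta$ cover at most a fraction $(6\Delta)^{d-1}$ of the sphere. A greedy choice therefore gives $m$ unit vectors with $\|v\pm v'\|>6\Delta$ for $v\ne v'$. Their cells $U_v=B(v,3\Delta)\cup B(-v,3\Delta)$ are disjoint.

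For each $v$, fix a unit vector $a_v$ with $\|a_v-v\|=\Delta/2$, and let $b_v=(1+\eta)a_v$. To *cut at $v$* is to intersect the current set with $B(b_v,2)\cap B(-b_v,2)$. A point $x\in B_1\setminus B(b_v,2)$ has $-\langle x,a_v\rangle>1-2\eta$, and so $\|x+a_v\|<2\Delta$. Hence a cut removes only points of $U_v$.

Any set obtained from $B_1$ by cuts is symmetric and contains $B_{1-\eta}$. It is $2$-round by Lemma 2.2(c), applied to the maximum of $\|x\|^2$ and the functions $\|x\pm b_v\|^2-3$ of the cuts.

Start from $B_1$. In each round, present an unused hint $v$ whose cell contains no earlier answer. Let $p$ be the player's query, normalized to unit length.

*Case 1: $\|p-v\|\le\Delta/10$.* Cut at $v$ and answer $x=b_v-2p$, the minimizer over $B(b_v,2)$. Since $\|a_v-p\|\le0.6\Delta$,
$$\|x\|^2=(1-\eta)^2+2(1+\eta)\|a_v-p\|^2\le1 .$$
The vector $x+v=(a_v-v)-2(p-v)+\eta a_v$ has norm between $\Delta/4$ and $3\Delta/4$. Thus $x$ lies in $B(-b_v,2)$ and in $U_v$, so it survives all cuts made so far. It is therefore the correct answer.

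*Case 2: $\|p-v\|>\Delta/10$.* Answer with the minimizer $x$ over the current set. If $\|x+v\|\le\Delta/10$, that set would agree with $B_1$ near $x$. This would force $x=-p$, a contradiction.

In both cases $\|x+v\|>\Delta/10$ and $1-\eta\le\|x\|\le1$. So the angle between $x$ and $-v$ is at least $\Delta/10-\eta\ge5\alpha$. We may rotate $v$ toward $x$ by up to $\arccos\alpha\ge\pi/2-2\alpha$ and keep the hint valid. This yields a unit loss $c$ with $\langle c,x\rangle\ge(1-\eta)\sin3\alpha\ge2\alpha$.

Each round disqualifies at most two hints, so this can continue for $\min\{T,\lceil m/2\rceil\}$ rounds. All later losses are $0$. No cut removes an earlier answer, so the player behaves identically when the final set is fixed in advance. The comparator $0$ has zero loss, which proves the bound. ∎

### 4.2 Randomized $k$-Call Players

The argument above chooses the loss after seeing the action, so it fails against randomization. We now fix the instance in advance. It has two blocks of coordinates. The first carries a planar game with drift $\gamma$, in which regret of order $\log(\gamma^2T)/\gamma$ is unavoidable. The second carries the hints. It is built so that the player can extract only about $\alpha\sqrt{\log T/d}$ per round from them, which lets us take $\gamma$ of that order.

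The planar game is a version of the one in [7]. We include a proof in Appendix A.1.

**Lemma 4.2.** *Let $0<\gamma\le1/4$ and $\gamma^2T\ge4$. There is a random sequence $\ell_t\in\{(\gamma,\pm\frac12)\}$ such that, with $\bar\ell_t=\mathbb E[\ell_t\mid\ell_1,\dots,\ell_{t-1}]$,*
$$\mathbb E\Big\|\sum_{t=1}^T\ell_t\Big\|-\sum_{t=1}^T\mathbb E\|\bar\ell_t\|\ge\frac{\log(\gamma^2T)}{800\gamma}.$$

For the second block, let $C_0$ be a sufficiently large absolute constant and set
$$n=d-2,\qquad\varepsilon=\frac1{800k},\qquad\delta=\sqrt{C_0\log(kdT)/n},\qquad s=\lceil225/\delta^2\rceil .$$
The next two lemmas assume $n\ge2k+2$ and $\delta\le1$. We use the standard bound
$$\Pr\big(|\langle w,y\rangle|>u\|y\|\big)\le2e^{-n'u^2/2}\tag{4}$$
for $w$ uniform on the unit sphere of an $n'$-dimensional subspace. We also use the following sparsity estimate, proved in Appendix A.2.

**Lemma 4.3.** *Let a matrix have independent rows $a_1,\dots,a_T$, each uniform on a centered sphere of radius at most $1$ in $\mathbb R^{n'}$, where $n'\ge n/3$. With probability at least $1-(kT)^{-4}$, both of the following hold:*

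- *every submatrix with at most $4s$ rows has operator norm at most $3$;*
- *for every $y\in B_5$, fewer than $s$ rows satisfy $|\langle a_t,y\rangle|>\delta$.*

The main construction hides a chain of $k$ directions behind each hint. A query that tries to exploit the known part of the chain is deflected against the next direction, and the deflection cancels the gain.

**Lemma 4.4.** *There are an absolute constant $\kappa_1$, a random convex body $L\subseteq\mathbb R^n$, and random vectors $u_t,b_t$ with*
$$\|u_t\|=1,\qquad\|b_t\|\le1,\qquad\langle u_t,b_t\rangle=\varepsilon^k,$$
*that have the following property. Consider any randomized procedure that, in round $t$, sees $u_t$, makes at most $k$ queries to the oracle of $L$, and then sees $b_t$. With probability at least $1-T^{-2}$, the set $L$ is $\kappa_1$-round and*
$$\langle b_t,y\rangle\le\delta\quad\text{for every }t\le T\text{ and every answer }y\text{ from rounds }1,\dots,t.\tag{5}$$
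*If $k=1$, then $L$ can be taken symmetric.*

*Proof.* The symmetric construction is in Appendix A.3. Here we treat general $k$.

*Construction.* For each $t$, independently draw a uniformly random orthonormal frame $w_t^0,\dots,w_t^k$. Put $b_t^0=w_t^0$ and, for $1\le j\le k$,
$$a_t^j=\tfrac12(b_t^{j-1}+w_t^j),\qquad b_t^j=\varepsilon b_t^{j-1}+(1-\varepsilon)w_t^j=2\varepsilon a_t^j+(1-2\varepsilon)w_t^j.\tag{6}$$
The vectors $u_t=w_t^0$ and $b_t=b_t^k$ have the stated norms and inner product. Define
$$f(y)=\|y\|^2+\frac1k\sum_{t=1}^T\sum_{j=1}^k\big(\langle a_t^j,y\rangle-\delta\big)_+^2,\qquad L=\{f\le1\}.$$
Order the pairs $(t,j)$ lexicographically. Let $f_{t,j}$ be $f$ with the terms after $(t,j)$ removed.

*Roundness.* Let $E$ be the event that the conclusion of Lemma 4.3 holds for each of the $k$ matrices $(a_t^j)_{t\le T}$. On $E$, for any two points of $B_2$, fewer than $2s$ rows of each matrix contribute to the gradient at either point. So $f$ and all its truncations have gradients that are Lipschitz on $B_2$ with constant $2+\frac2k\cdot k\cdot9=20$. These gradients vanish at $0$. It follows that $B_{1/4}\subseteq L\subseteq B_1$, and Lemma 2.2(c) shows that $L$ is $10$-round.

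*A simulated run.* Fix the procedure's coins. We may assume that it makes exactly $k$ nonzero queries per round. Answer the $j$-th query $p$ of round $t$ by the minimizer $y$ over $\{f_{t,j}\le1\}$. In this run, $p$ depends only on the frame vectors before $w_t^j$, and $y$ depends only on those up to and including $w_t^j$.

Let $g$ be $f_{t,j}$ without its last term, and let
$$Y=\big\{y'\in B_2:\ \nabla g(y')\in\operatorname{span}(p,b_t^{j-1})\cap B_{40}\big\}.$$
This set is determined before $w_t^j$ is drawn. Since $g$ is $2$-strongly convex, $\nabla g$ is a bijection with a $\frac12$-Lipschitz inverse. Hence $Y$ is a Lipschitz image of part of a disc, and has a $\delta/2$-net of size $O(\delta^{-2})$.

Given its predecessors, each frame vector is uniform on the sphere of a subspace of dimension at least $n/2$. By (4) and a union bound, with probability at least $1-T^{-2}/2$ every query satisfies
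$$\sup_{y'\in Y}\langle w_t^j,y'\rangle\le\delta,\qquad\langle w,y\rangle\le\delta\ \text{ for every frame vector }w\text{ after }w_t^j.\tag{7}$$
Indeed, the number of events is polynomial in $kdT$, and each fails with probability $(kdT)^{-\Omega(C_0)}$. From now on assume $E$ and (7).

*The deflection.* Fix a query and drop the subscript $t$. Let $e=(\langle a^j,y\rangle-\delta)_+\le1$. By optimality,
$$\nabla f_{t,j}(y)=\nabla g(y)+\tfrac ek(b^{j-1}+w^j)$$
is a multiple of $p$. Define $y'$ by $\nabla g(y')=\nabla g(y)+\frac ekw^j$. Then $\nabla g(y')\in\operatorname{span}(p,b^{j-1})$ and $\|y'-y\|\le\frac12$. Hence $y'\in B_2$, $\|\nabla g(y')\|\le40$, and $y'\in Y$.

The Lipschitz bound gives $\|y'-y\|\ge e/(20k)$. Strong convexity gives $\frac ek\langle w^j,y'-y\rangle\ge2\|y'-y\|^2$. Combining these with (7),
$$\langle w^j,y\rangle\le\delta-\frac e{200k}.$$
This also holds when $e=0$, since then $y'=y$. By (6),
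$$\langle b^j,y\rangle\le2\varepsilon(\delta+e)+(1-2\varepsilon)\Big(\delta-\frac e{200k}\Big)\le\delta.\tag{8}$$

*The simulation is exact.* For $(t',j')$ after $(t,j)$, both $a_{t'}^{j'}$ and $b_{t'}^{j'}$ are convex combinations of $b_t^j$ and frame vectors after $w_t^j$. By (7) and (8), their inner products with $y$ are at most $\delta$. Together with (8), this proves (5) for the simulated run.

It also shows that all removed terms of $f$ vanish at $y$. So $y\in L\subseteq\{f_{t,j}\le1\}$, and $y$ is the true answer for $L$. By induction over the queries, the simulated and true runs coincide. ∎

We now join the two blocks along a sharp edge, so that moving into the second block has a first-order cost in the first.

**Theorem 4.5.** *There are an absolute constant $\kappa_0$ and constants $C_k$ such that the following holds. Let $\alpha\le\alpha_k:=(800k)^{-k}/16$, put*
$$\bar\alpha=\alpha\min\Big\{1,\sqrt{\log(dT)/d}\Big\},$$
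*and suppose $\bar\alpha^2T\ge4$. For every randomized $k$-call player, there are a $\kappa_0$-round set in $\mathbb R^d$ and a fixed sequence of hints and losses on which*
$$\mathbb ER_T\ge\frac{\log(\bar\alpha^2T)}{C_k\,\bar\alpha}.$$
*If $k=1$, the set can be taken symmetric.*

*Proof.* If $n<2k+2$ or $\delta>1$, then $\alpha/\bar\alpha$ is bounded in terms of $k$. In that case take $\mathcal K=B_1$, $v_t=e_1$ and $c_t=(\ell_t,0)$, with $\gamma=\alpha$ in Lemma 4.2. Any player has conditional expected loss at least $-\|\bar\ell_t\|$ in round $t$, and the claim follows.

Otherwise, take $L$ from Lemma 4.4, let $N$ be its gauge, and define
$$\mathcal K=\{(\xi,y)\in\mathbb R^2\times\mathbb R^n:\ \|\xi\|^2+N(y)+N(y)^2\le1\}.$$
If $L$ is $\kappa_1$-round, then $B_{1/(2\kappa_1)}\subseteq\mathcal K\subseteq B_1$. The defining function is then $2/(1+2\kappa_1)$-strongly convex by Lemma 2.2(b), and its subgradients on $\mathcal K$ have norm at most $2+3\kappa_1$. So $\mathcal K$ is $\kappa_0$-round for an absolute constant $\kappa_0$. It is symmetric if $L$ is.

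The answer to a nonzero query $(p,q)$ is $(\xi,r\bar y)$. Here $\bar y$ is the answer of $L$ to $q$, and $(\xi,r)$ minimizes $\langle p,\xi\rangle+r\langle q,\bar y\rangle$ subject to $r\ge0$ and $\|\xi\|^2+r+r^2\le1$. Thus one query to $L$ simulates one query to $\mathcal K$, and $\|\xi\|\le1-r/2$.

Put $\beta=2\alpha/\varepsilon^k\le1/8$ and $\gamma=2\beta\delta\le1/4$. Then $\gamma\ge\bar\alpha$, and $\gamma/\bar\alpha$ is bounded in terms of $k$. Draw $(\ell_t)$ from Lemma 4.2, independently of everything else, and set
$$v_t=(0,-u_t),\qquad c_t=\tfrac12(\ell_t,-\beta b_t).$$
We have $\|c_t\|\le1$ and $\langle v_t,c_t\rangle=\alpha$, so the hints are valid. Lemma 4.4 applies to the player if we regard $(\ell_t)$ as extra coins.

Suppose (5) holds. Since $\|\bar\ell_t\|\ge\gamma=2\beta\delta$, every answer $(\xi,r\bar y)$ available in round $t$ satisfies
$$\langle\bar\ell_t,\xi\rangle-\beta\langle b_t,r\bar y\rangle\ge-\|\bar\ell_t\|(1-r/2)-\beta\delta r\ge-\|\bar\ell_t\|.\tag{9}$$
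The left side is linear in the answer, and the bound holds at the origin. So it also holds for the action $x_t=(\xi_t,y_t)$.

Condition on $L$ being $\kappa_1$-round. Then (5) fails with probability at most $2T^{-2}$, in which case (9) is off by at most $1$ per round. The conditioning does not involve $(\ell_t)$, so $\mathbb E\langle\ell_t-\bar\ell_t,\xi_t\rangle=0$. Comparing with the actions $(\xi,0)$, $\|\xi\|\le1$, gives
$$2\,\mathbb ER_T\ge\mathbb E\Big\|\sum_t\ell_t\Big\|-\sum_t\mathbb E\|\bar\ell_t\|-\frac2T\ge\frac{\log(\gamma^2T)}{800\gamma}-\frac2T .$$
Because $T\ge4/\alpha_k^2$, the last term is less than half of the first. Some realization of the set, hints and losses attains at least this average. ∎

**Corollary 4.6.** *Fix $k\ge1$ and $\kappa\ge\kappa_0$, and let $\alpha\le\alpha_k$. Up to constants depending only on $k$ and $\kappa$, the minimax expected regret of $k$-call players over $\kappa$-round sets satisfies the following.*

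(a) *For every $d\ge2$ and $T\ge d^2/\alpha^4$, it is $\Theta\big((\sqrt{d\log T}+\log T)/\alpha\big)$.*

(b) *For every $T\ge4/\alpha^2$, its supremum over $d$ is $\Theta(\sqrt T)$.*

*For $k=1$, both statements also hold over symmetric $\kappa$-round sets.*

*Proof.* In (a), we have $\bar\alpha^2T\ge\sqrt T\ge4$ and $\log(dT)\le2\log T$. Apply Theorems 3.3 and 4.5.

For (b), note that $\bar\alpha=\alpha$ when $d=2$, and take the largest $d$ with $\bar\alpha^2T\ge4$. Increasing $d$ by one reduces $\bar\alpha^2$ by a factor of at most $2$, so $\bar\alpha^2T<8$. Theorem 4.5 now gives $\Omega(\sqrt T)$. Conversely, by (3), playing $x(\sum_{s<t}c_s+2\sqrt{\kappa T}g_t)$ has expected regret at most $4\sqrt{\kappa T}$. ∎

## A Omitted Proofs

### A.1 Proof of Lemma 4.2

Let $\ell_t=(\gamma,X_t/2)$, where $X_t\in\{\pm1\}$ has conditional mean $M_{t-1}$ and $M_t=(X_1+\dots+X_t)/(\gamma^{-2}+t)$. Then $M_t-M_{t-1}=(X_t-M_{t-1})/(\gamma^{-2}+t)$. So $M_t$ is a martingale with $\mathbb EM_t^2\le\gamma^2$.

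Let $\psi(m)=\sqrt{\gamma^2+m^2/4}$. We have $\|\bar\ell_t\|=\psi(M_{t-1})$ and $\|\sum_t\ell_t\|\ge T\psi(M_T)$. The quantity in the lemma is therefore at least
$$\sum_{t=1}^Tt\;\mathbb E[\psi(M_t)-\psi(M_{t-1})].$$

Each increment has nonnegative conditional mean, by convexity. With probability at least $3/4$, $|M_{t-1}|\le2\gamma$. In that case $|M_t|\le3\gamma$, and the conditional variance of $M_t$ is at least $\frac34(\gamma^{-2}+t)^{-2}$. Since $\psi''\ge1/(24\gamma)$ on $[-3\gamma,3\gamma]$, the sum is at least
$$\frac1{100\gamma}\sum_{t=1}^T\frac t{(\gamma^{-2}+t)^2}\ge\frac{\log(\gamma^2T/2)}{400\gamma}\ge\frac{\log(\gamma^2T)}{800\gamma}.\qquad∎$$

### A.2 Proof of Lemma 4.3

Realize the rows as rescaled standard Gaussian vectors. Except with probability $Te^{-\Omega(n)}$, all these Gaussian vectors have norm at least $\sqrt{n'}/2$.

An $m\times n'$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt{n'}+u$ with probability at least $1-2e^{-u^2/2}$ [15, Corollary 5.35]. For large $C_0$ we have $4s\le n'/16$, and we take $u=\sqrt{n'}/4$. There are at most $(T+1)^{4s}\le e^{904n/C_0}$ submatrices. So the first claim fails with probability at most
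$$Te^{-\Omega(n)}+2e^{904n/C_0-n'/32}\le(kT)^{-4},$$
where we used $n\ge C_0\log(kdT)$.

If $s$ rows had $|\langle a_t,y\rangle|>\delta$ for some $y\in B_5$, their submatrix would have norm greater than $\delta\sqrt s/5\ge3$. This proves the second claim. ∎

### A.3 The Symmetric Case of Lemma 4.4

On a symmetric set the player can negate a query, so the deflection must cancel the gain in both directions. We enforce this with linear constraints.

*Construction.* Let $k=1$, and split $\mathbb R^n$ into blocks of dimensions $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $A$ and $W$ have independent uniform unit rows $a_t$ and $w_t$ in the respective blocks. For $\omega=(y,z,\theta)$, with $y,z$ in the two blocks and $\theta\in\mathbb R^T$, define
$$Q(\omega)=\|\omega\|^2+2\delta\|\theta\|_1,\qquad\mathcal D=\{\omega:\|\theta-Ay\|_\infty\le\delta\},\qquad P\omega=(y,\,z+W^\top\theta).$$
Let $L_0=P(\mathcal D\cap\{Q\le1\})$ and $L=L_0/4$. These sets are convex and symmetric. Put $u_t=(a_t,0)$ and $b_t=\varepsilon(a_t,-w_t)$.

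Up to sign and scale, a query asks to maximize $\langle(p,q),P\omega\rangle$ over $\mathcal D\cap\{Q\le1\}$ for a unit vector $(p,q)$. By Slater's condition, a solution $\omega^*$ maximizes
$$\langle(p,q),P\omega\rangle-\mu Q(\omega)\tag{10}$$
over $\mathcal D$, for some multiplier $\mu\ge0$. Since $P\mathcal D=\mathbb R^n$, we must have $\mu>0$. Hence $\omega^*$ is unique, $Q(\omega^*)=1$, and $q=2\mu z^*$.

*Roundness.* Suppose the conclusion of Lemma 4.3 holds for $A$ and $W$. Call $\omega\in\mathcal D$ *minimal* if it minimizes $Q$ among the points of $\mathcal D$ with the same image under $P$. The solution $\omega^*$ is minimal.

A minimal $\omega$ has $\theta_t=0$ whenever $|\langle a_t,y\rangle|\le\delta$ and $|\langle w_t,z\rangle|\le\delta$. Otherwise, moving $\theta_t$ slightly toward $0$ and compensating in $z$ would stay in $\mathcal D$ and decrease $Q$. So if also $Q(\omega)\le1$, then $\theta$ has fewer than $2s$ nonzero entries. Any two such points satisfy
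$$\|P\omega-P\omega'\|\le4\|\omega-\omega'\|,$$
and in particular $L_0\subseteq B_4$.

Given $\zeta=(y,x)\in B_5$, set $\theta_t=\operatorname{sign}(\langle a_t,y\rangle)(|\langle a_t,y\rangle|-\delta)_+$ and $z=x-W^\top\theta$. Then $\|\theta\|^2+2\delta\|\theta\|_1\le9\|y\|^2$ and $\|z\|\le\|x\|+9\|y\|$. This is a preimage of $\zeta$ in $\mathcal D$ with $Q\le92\|\zeta\|^2$, so $B_{1/10}\subseteq L_0$.

Using the preimage of $5(p,q)$ in (10) gives $5-2300\mu\le4$, so $\mu\ge1/2300$. By strong concavity of (10), every minimal $\omega$ with $Q(\omega)\le1$ satisfies
$$\langle(p,q),P\omega^*-P\omega\rangle\ge\mu\|\omega^*-\omega\|^2\ge\tfrac\mu{16}\|P\omega^*-P\omega\|^2 .$$
Thus $L$ is round with an absolute constant.

*The simulated run.* Fix the coins, and answer the query of round $t$ using only the first $t$ rows of $A$ and $W$. The query $(p,q)$ is then determined by $a_t$ and the earlier rows. The constraints on $\omega$ do not involve $W$, so the solution $(y,z,\theta)$ depends on $w_t$ only through $\langle w_t,q\rangle$.

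Let $x=z+\sum_{i<t}\theta_iw_i$. Given $a_t$, the earlier rows and $\langle w_t,q\rangle$, the vector $x$ is fixed, and the component of $w_t$ orthogonal to $q$ is uniform on a sphere of radius at most $1$. Apply (4) to both components of $w_t$ and to all later rows. With probability at least $1-T^{-2}$, the conclusion of Lemma 4.3 holds for both matrices and, for all $t$ and all $t'>t$,
$$|\langle w_t,x\rangle|\le4\delta,\qquad|\langle w_{t'},x+\theta_tw_t\rangle|\le4\delta,\qquad|\langle a_{t'},y\rangle|\le\delta,\qquad|\langle w_{t'},z\rangle|\le\delta .$$
Here we used $\|x\|\le4$ and $\|x+\theta_tw_t\|\le4$, which follow from the sparsity of $\theta$.

The answer of round $t$ is $\frac14(y,x+\theta_tw_t)$. Its inner product with $b_t$ is
$$\tfrac\varepsilon4\big(\langle a_t,y\rangle-\theta_t-\langle w_t,x\rangle\big)\le\tfrac54\varepsilon\delta\le\delta .$$
The second and third inequalities above give the same bound for $b_{t'}$. So (5) holds in the simulated run.

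Finally, $\theta_{t'}=0$ is feasible for every $t'>t$, and $|\langle w_{t'},q\rangle|=2\mu|\langle w_{t'},z\rangle|\le2\mu\delta$. Any other value of $\theta_{t'}$ therefore makes a negative contribution to (10). The simulated solution, padded with zeros, maximizes (10) for the full matrices and has $Q=1$. It gives the true answer, so the two runs coincide. ∎
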